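# The Cost of Separating Credal Networks: Width Lower Bounds and the Role of Auxiliary Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antonucci and Zaffalon showed that every credal network is the marginal of a separately specified network over a larger domain. Their transformation can turn a sparse graph into one with exponentially large clusters. We ask whether this can be avoided, and give two answers. First, it cannot if the auxiliary variables are only summed out. For independent binary variables whose probabilities range over a fixed finite set and are compared along a bipartite graph of bounded degree, the transformation is optimal up to a constant factor in the exponent. Second, it often can if some auxiliary variables are observed. Suppose that the tables are rational and strictly positive, and that the constraints have slack, meaning that the credal set contains a small separately specified neighborhood of one Bayesian network. Then a binary credal network has an exact separately specified representation whose treewidth exceeds the original one by an absolute constant, at the price of exponentially long numbers. For comparisons along a bounded-degree bipartite expander with $n$ vertices, the optimal cluster size is $2^{\Theta(n)}$, $\Theta(n)$ or $\Theta(1)$, according to the set of admissible probabilities. In the last case it becomes $\Theta(1+n/\log L)$ if only $L$ bits are available, for $L$ above a fixed polynomial in $n$. We also give bounds for approximate representations.

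**Keywords:** Credal Networks, Non-Separate Specification, Treewidth, Auxiliary Variables, Lower Bounds.

## 1 Introduction

A credal network (Section 2) is a set of Bayesian networks that share a graph [1]. Most algorithms expect it to be *separately specified*, so that each conditional mass function can be chosen regardless of the others [2]. Qualitative judgments and incomplete data instead lead to constraints between these choices.

Antonucci and Zaffalon [3], building on [4], removed this obstacle. They express the constraints by decision nodes, and then treat these as uncertain nodes with vacuous credal sets. The outcome is a separately specified net having the given one as a marginal. We call such a net a *separation*.

Constraints between distant nodes, however, become arcs. Indeed, [3, Sect. 6.2] warns that a decision node linked to the whole network gives only the appearance of locality. We measure the loss by the *width*, the number of states of the largest cluster in the best junction tree. The question is how small the width can be when the auxiliary variables, the arcs and the local credal sets are all at our disposal. We know of no earlier answer.¹

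This paper makes two contributions. The first is a set of lower bounds (Section 4) for networks whose only constraints have the form $P(X_u=1)\le P(X_v=1)$ (Section 3). For comparison graphs of bounded degree, they show that the transformation of [3] is optimal, up to a constant in the exponent, among exact separations that use marginalization alone.

The second shows that auxiliary *evidence*, already used in [3, Sect. 5.1] for the conservative inference rule, changes the answer (Section 5). Under a slack condition, constraints described by a circuit with $N$ wires can be enforced exactly while the width of a binary network grows by a factor $O(N)$. If the tables are also positive, a constant factor suffices, provided that long numbers are allowed. Section 6 shows that these bounds are tight and that neither assumption can be dropped.

The closest earlier results are width lower bounds for encodings of Boolean functions [5, 6]. They essentially cover the exact case of our example with all probabilities in $\{0,1\}$, and our way of cutting a junction tree comes from that literature. Being about sets of models, they say nothing when all joint states have positive probability. Our constructions borrow three ideas: testing one constraint selected by a random node [7], testing equality with few states and high precision [8], and fingerprinting with small error [9].

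Section 7 lists what is left open. The proofs are in Appendix A.

¹ In [10], constraints between the parameters of a compiled credal network are dropped, which yields outer bounds. Here the credal set must be reproduced exactly, or within a prescribed error.

## 2 Basic Notation and Separations

Let $\mathbf X=(X_1,\dots,X_n)$ be variables with between 2 and $r$ states, and $\mathcal G$ a directed acyclic graph over them. The parents of $X_i$ are $\Pi_i$, and $\{X_i\}\cup\Pi_i$ is its *family*. A Bayesian network (BN) assigns a mass function to each *row* $(i,\pi_i)$, and we identify it with its joint mass function. Logarithms are in base 2.

A credal network (CN) is a finite set of *compatible* BNs over $\mathcal G$. Their convex hull is denoted by $K$. In a separately specified CN each row has its own polytope of mass functions. A *choice* $\sigma$ picks a vertex of each polytope and gives a compatible BN $P_\sigma$. A root is *vacuous* if its polytope is the whole simplex, so that a choice fixes its state.

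A *junction tree* is a tree of sets of variables, called clusters, such that every family lies in a cluster and the clusters containing any given variable are connected. Its *width* is the largest number of joint states of a cluster. The width of a net is the least width of its junction trees. For binary variables this is $2^{t+1}$, where $t$ is the treewidth of the moral graph. We count states because a single auxiliary variable can be arbitrarily large.

**Definition 1** *A separation of a CN consists of a separately specified CN over a superset of $\mathbf X$ and an observation $\mathbf e$ of some auxiliary variables. It represents the set*
$$K':=\mathrm{CH}\{P_\sigma(\mathbf X\mid\mathbf e):P_\sigma(\mathbf e)>0\},$$
*where CH is the convex hull. It has error $\varepsilon$ if every element of $K$ or $K'$ is within total variation distance $\varepsilon$ of the other set. It is exact if $K'=K$, and plain if nothing is observed. Its size, when its numbers are rational, is the number of bits needed to list the graph and the local vertices as fractions.*

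The nets obtained in [3, Theorem 2] are exact plain separations.

## 3 Comparative Credal Networks

Let $H$ be a bipartite graph with $n$ vertices, none isolated, with maximum degree $\Delta$ and treewidth $\tau$. Call its two classes *lower* and *upper*. Let $T\subseteq[0,1]$ be a finite set of at least two rationals, and put $\alpha:=\min T$, $\beta:=\max T$ and $d:=\beta-\alpha$.

**Definition 2** *The comparative CN $\mathcal C(H,T)$ has no arcs, and one variable $X_v\in\{0,1\}$ for each vertex of $H$. A BN is compatible if $p_v:=P(X_v=1)\in T$ for all $v$, and $p_u\le p_v$ for each edge $uv$ with $u$ lower.*

The graph of this CN has width 2. For a decision-theoretic specification, add a root decision node $D_v$ with states $T$ for each vertex. Set $p_u:=D_u$ for lower $u$. For upper $v$, let $p_v$ be the maximum of $D_v$ and of the $D_u$ with $u$ adjacent to $v$.

Replacing each $v$ by the family of $X_v$ in an optimal tree decomposition of $H$ gives a junction tree. The method of [3] thus yields an exact plain separation of width at most
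$$|T|^{(\Delta+2)(\tau+1)}.\tag{1}$$

## 4 Lower Bounds on the Width

Put $\nu:=\lfloor\tau/(24\Delta^2)\rfloor$. The following bounds hold whatever the graph and the auxiliary variables of the separation. Only part (iv) refers to its size.

**Theorem 1** *Consider a separation of $\mathcal C(H,T)$ of width $w$.*

1. *(i) If it is exact and plain, then $w\ge(32/17)^\nu$.*
2. *(ii) If it is exact and $|T|=2$, then $w\ge2^\nu$.*
3. *(iii) If it is exact and $T$ contains 0 or 1, then $w\ge\nu/2$.*
4. *(iv) If it is exact and has size $L$, then $w\ge\nu/(2\log(2+10L/d))$. For $T=\{0,1\}$ this also holds with error $1/8$.*
5. *(v) If it is plain, $T=\{0,1\}$, and it has error $\varepsilon$ with $2^{-\nu/2}\le\varepsilon\le1/4$, then $w=\Omega\big(\nu/(\varepsilon^2\log(1/\varepsilon))\big)$.*

Part (i) and Equation (1) give the following result.

**Corollary 1** *For fixed $\Delta$ and $T$, the least width of an exact plain separation of $\mathcal C(H,T)$ is $2^{\Theta(\tau)}$. The transformation of [3] attains this order.*

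Parts (iii)–(v) are far from exponential. The next section shows that this reflects the true cost.

## 5 Separations of Small Width

### 5.1 Selectors and Slack

We now consider general CNs, described as follows.

**Definition 3** *A selector consists of a list of rational candidate mass functions for each row of $\mathcal G$, and a Boolean circuit of fan-in at most two. The circuit has one output node, with one incoming wire, for each candidate. On every input it flags exactly one candidate of each list. The compatible BNs are those flagged by some input.*

We write $N$ for the number of wires, and discard nodes without wires.

Every CN with rational tables has a selector. From a decision-theoretic specification, one is obtained in time polynomial in its size and in the number of rows of $\mathcal G$. The input encodes the decision functions. For each row $(i,\pi_i)$, the circuit evaluates the decision parents of $X_i$ and flags the mass function that they select.

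We also fix a rational *fallback* BN $P_0\in K$ over $\mathcal G$, and write $p_0$ for its mass function in a generic row.

**Definition 4** *The CN has slack $\delta\in(0,1]$ at $P_0$ if we obtain a BN belonging to $K$ whenever we put in each row a function $p_0\pm\delta(c-p_0)$, where $c$ is a candidate of that row or $p_0$ itself. The sign and $c$ may vary freely from row to row.*

This is a strict feasibility condition at a single point. Away from that point the constraints are arbitrary.

### 5.2 The Skeleton

All our constructions start by cutting every wire of the circuit.

**Transformation 1** *For each circuit node $g$, add a vacuous root $Y_g$. It is a bit if $g$ is an input, and otherwise a tuple of values for the incoming wires of $g$. Thus $Y_g$ claims a value for every wire incident with $g$, the outgoing wires carrying the value of the node.*

*For each $X_i$, add a binary switch $S_i$, and let $c_1,\dots,c_k$ be the candidates of all the rows of $X_i$. Generate $X_i$ by a chain $X_i^0,\dots,X_i^k=X_i$, as follows.*

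- *$X_i^0$ has parents $\Pi_i$ and the table of $P_0$.*
- *For $l\ge1$, $X_i^l$ is drawn from $c_l$ if $S_i=1$, the root of the output of $c_l$ claims 1, and $\Pi_i$ matches the row of $c_l$. Otherwise $X_i^l$ copies $X_i^{l-1}$.*

We call the result the *skeleton*. The tables of the switches will be given later.

For a joint state $\mathbf y$ of the roots, let $Q_{\mathbf y}$ be the BN over $\mathcal G$ that has in each row the last candidate whose output claims 1, or $p_0$ if there is none. Once the chains are summed out, $X_i$ follows its table in $Q_{\mathbf y}$ if $S_i=1$, and its table in $P_0$ if $S_i=0$.

A wire is *violated* if its two ends claim different values, and $\mathbf y$ is *consistent* if no wire is violated. The $Q_{\mathbf y}$ with $\mathbf y$ consistent are exactly the compatible BNs. We shall allow inconsistent choices, but make them produce something close to $P_0$. Under slack, that is enough for exactness.

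**Lemma 1** *If the CN has slack $\delta$ at $P_0$, then $(1-\eta)P_0+\eta Q_{\mathbf y}\in K$ for all $\mathbf y$ and all $0\le\eta\le\frac12(\delta/2)^n$.*

### 5.3 Separations with Evidence

The first construction lets one node point at a violated wire.

**Transformation 2** *Given $\varepsilon>0$, add to the skeleton a precise root $Z$. It has a state 0 and a state $(j,a)$ for each wire $j$ and bit $a$, with probabilities proportional to $\varepsilon$ and 1, respectively. Set $S_i=1$ if and only if $Z=0$.*

*For each $g$, add a deterministic binary child $E_g$ of $Z$ and $Y_g$. It is false exactly when $Z=(j,a)$ and either $g$ is the tail of $j$ and claims $1-a$ for it, or $g$ is the head of $j$ and claims $a$ for it. Observe all the $E_g$ to be true.*

To shrink $Z$, we test many wires at once. Split the wires into $q:=\lceil N/b\rceil$ groups of at most $b$, and number those of each group $0,1,\dots$. For group $z$, define
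$$\Lambda_z(\mathbf y):=\sum_j2^j\,(\text{tail's claim on wire }j-\text{head's claim on wire }j),\qquad\Lambda_{-z}:=-\Lambda_z .$$
This integer is zero only if no wire of the group is violated, because the highest violated wire outweighs the rest. Collecting terms gives $\Lambda_z(\mathbf y)=\sum_g\lambda_{z,g}(y_g)$, with integers $|\lambda_{z,g}|<2^b$.

The resulting test always gives some weight to the fallback. We compensate by subtracting that weight from the candidates beforehand, which is where positivity is needed.

**Transformation 3** *Let $\varepsilon>0$, and let $\kappa\in(0,1/2]$ satisfy $c\ge\kappa p_0$ entrywise for every candidate $c$. Build the skeleton with $(c-\kappa p_0)/(1-\kappa)$ in place of $c$. Make the switches precise roots with $P(S_i=0)=\kappa$. Add deterministic nodes computing a bit $A$ that is 1 exactly when all the switches are 0.*

*Add a root $Z$, uniform on $\{\pm1,\dots,\pm q\}$. Let $B$ be the least power of two with $B\ge\max\{2,\,2q/(\varepsilon\kappa^n)\}$. For each $g$, add a binary leaf $E_g$ with*
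$$P(E_g=\text{true}\mid Z=z,A=a,Y_g=y_g):=B^{\,a\lambda_{z,g}(y_g)-2^b}.$$
*Observe all the $E_g$ to be true.*

In what follows we are given a selector with $N$ wires and a junction tree of $\mathcal G$ of width $W$. We write $\ell$ for the length of this input, including $P_0$ and, where used, a rational $\delta$. The hidden constants are absolute.

**Theorem 2** *Let $1\le b\le N$.*

1. *(i) If the CN has slack, an exact separation of width $O(rWN)$ can be built in time polynomial in $\ell$.*
2. *(ii) If it has slack and all candidates are strictly positive, an exact separation of width $O(rW\lceil N/b\rceil)$ can be built in time polynomial in $\ell$ and $2^b$.*
3. *(iii) Without these assumptions, for $0<\varepsilon\le1/2$, a separation with error $\varepsilon$ and width $O(rW\lceil N/b\rceil)$ can be built in time polynomial in $\ell$, $2^b$ and $\log(1/\varepsilon)$.*

Taking $b=N$ removes the circuit from the width bound.

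**Corollary 2** *Every CN over binary variables with slack and strictly positive rational candidates has an exact separation whose treewidth exceeds that of $\mathcal G$ by at most an absolute constant.*

### 5.4 Plain Approximate Separations

Without evidence, Theorem 1(i) rules out small width for exact separations. A small error restores it.

Let $0<\varepsilon\le1/2$, $m:=\lceil N/\varepsilon\rceil$ and $k:=\lceil\log(6/\varepsilon)\rceil$. We use $k\times N$ matrices $M_1,\dots,M_m$ over the two-element field such that every nonzero vector lies in the kernel of at most $N$ of them. Their existence is checked in the appendix.

**Transformation 4** *Add to the skeleton a root $R$, uniform on $\{1,\dots,m\}$, and a vector $\mathbf a$ of $N$ vacuous binary roots, indexed by the wires. Compute the digest $M_R\mathbf a$ by deterministic nodes.*

*For each $g$, add a vector $\mathbf a^g$ of $N$ bits. Those of the wires incident with $g$ are the claims of $Y_g$, and the others are new vacuous roots. Compute a bit $C_g$ that is 1 exactly when $M_R\mathbf a^g$ equals the digest. Set every switch equal to the conjunction $A$ of the $C_g$.*

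**Theorem 3** *For $0<\varepsilon\le1/2$, every CN given by a selector has a plain separation with error $\varepsilon$ and $K\subseteq K'$, of width $O(rWN/\varepsilon^2)$ and size polynomial in $\ell$ and $1/\varepsilon$.*

## 6 Application to Comparative Networks

Fix $T$, and let $H$ range over bipartite graphs of bounded degree with $\tau=\Omega(n)$. Bounded-degree bipartite expanders are examples [11]. Then $\nu=\Theta(n)$.

The specification of Section 3 gives a selector with $N=O(n)$, since each $p_v$ depends on a bounded number of input bits. Also, $W=r=2$.

If $T$ contains $t_1<t_2<t_3$, the CN has slack. Indeed, by mixing compatible BNs, $K$ contains every product with lower probabilities in $[t_1,t_2]$ and upper ones in $[t_2,t_3]$. We can take the midpoints for $P_0$, and $\delta:=\frac12\min\{t_2-t_1,t_3-t_2\}$.

We now combine Equation (1) with Theorems 1–3. Under a size bound $L$, we take $b=\min\{N,\Theta(\log L)\}$.

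**Corollary 3** *For these graphs, the least width of a separation of $\mathcal C(H,T)$ is given by Table 1. The rows with a size bound assume $L\ge n^{C}$ for a sufficiently large constant $C$.*

| Values $T$ | Separation | Least width |
|---|---|---|
| any | exact, plain | $2^{\Theta(n)}$ |
| two values | exact | $2^{\Theta(n)}$ |
| three or more, including 0 or 1 | exact | $\Theta(n)$ |
| three or more, all in $(0,1)$ | exact | $\Theta(1)$ |
| three or more, all in $(0,1)$ | exact, size at most $L$ | $\Theta(1+n/\log L)$ |
| $\{0,1\}$ | fixed error in $(0,1/8]$, size at most $L$ | $\Theta(1+n/\log L)$ |
| $\{0,1\}$ | plain, error $2^{-\nu/2}\le\varepsilon\le1/4$ | $O(n/\varepsilon^2)$ and $\Omega\big(n/(\varepsilon^2\log\frac1\varepsilon)\big)$ |

Table 1: The cost of separating a comparative CN.

For instance, $T=\{1/4,3/4\}$ requires exponential width. Admitting also the value $1/2$ makes the width constant, or $\Theta(n/\log n)$ at polynomial size. This gain disappears if evidence is forbidden.

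The second row shows that slack cannot be dropped from Theorem 2(i)–(ii). The third shows that positivity cannot be dropped from Theorem 2(ii). The fifth shows that exponential size is unavoidable in Corollary 2.

## 7 Conclusions and Outlooks

For comparative networks of bounded degree, the transformation of [3] is essentially the best that marginalization can achieve exactly. With auxiliary evidence and slack, the pattern of the constraints no longer determines the cost. What matters is their number, the presence of zeros, and the available precision.

These results concern representation. They do not make updating tractable, since it is NP-hard already on trees [12]. They do bound the cost of propagating any one BN of the separated net through a junction tree.

Two questions remain. The last row of Table 1 has a gap of $\log(1/\varepsilon)$, which is also present in the bounds of [9] for testing equality. Moreover, slack is sufficient for an exact separation of small width, but we have not characterized the CNs that admit one.

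## A Proofs of the Theorems

**Proof of Theorem 1** We may assume $\nu\ge1$. Take a junction tree of width $w$, and give each variable a *home* cluster containing its family. By duplicating clusters, we may assume that the tree has maximum degree three and that the homes of the $X_v$ are distinct leaves.

*Finding a cut.* Route each edge of $H$ along the tree path between the homes of its ends. Let $h$ be the largest number of routes through a tree edge. Each tree node lies on at most $3h/2$ routes. Assigning to it both ends of all these routes gives a tree decomposition of $H$, so $\tau<3h$.

Cut a tree edge carrying $h$ routes. At least $h/2$ of these have their lower end on the same side, which we call negative. An edge of $H$ meets, or is joined by an edge to, at most $2\Delta^2$ edges, itself included. A greedy selection therefore gives an induced matching of at least $h/(4\Delta^2)\ge2\nu$ of these edges. Keep $2\nu$ of them, say $u_jv_j$, with $u_j$ lower and on the negative side.

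*Factorization.* Let $\omega$ range over the states of the intersection of the two clusters at the cut. There are at most $w$ such states. Split $\sigma$ and $\mathbf x$ according to the side of each variable's home. Place at each home the table of the variable and, if the variable is in $\mathbf X$ or is observed, the indicator of its value. Summing out each side gives nonnegative functions with
$$P_\sigma(\mathbf x,\mathbf e)=\sum_\omega F^-_{\sigma^-}(\mathbf x^-,\omega)\,F^+_{\sigma^+}(\mathbf x^+,\omega).\tag{2}$$
Since the net is separately specified, any $\sigma^-$ can be combined with any $\sigma^+$.

*Hybrid choices.* Group the $2\nu$ indices in pairs, and let $\mathcal S$ consist of the $2^\nu$ sets containing exactly one index of each pair. Viewing $\mathcal S$ as $\{0,1\}^\nu$, the number $|s\setminus t|$ is the Hamming distance of $s$ and $t$.

For $s\in\mathcal S$, define $P_s$ as follows. Put $p_{u_j}=p_{v_j}=\beta$ for $j\in s$, and $p_{u_j}=p_{v_j}=\alpha$ for $j\notin s$. Give $\alpha$ to the other lower vertices and $\beta$ to the other upper ones. As the matching is induced, $P_s$ is compatible. It is a vertex of $K$, being the only compatible BN that maximizes the expectation of a suitable sum $\sum_v\pm X_v$.

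In the exact case, there is therefore a choice $\sigma_s$ with $P_{\sigma_s}(\mathbf X\mid\mathbf e)=P_s$. If $T=\{0,1\}$ and the error is $\varepsilon$, then $P_s$ is a point mass. Some element of $K'$ gives that point probability at least $1-\varepsilon$, and hence so does some choice $\sigma_s$. In both cases $P_{\sigma_s}(\mathbf X\mid\mathbf e)$ is within $\varepsilon$ of $P_s$, where $\varepsilon=0$ in the exact case.

Let $P_{st}$ be the BN of the choice $(\sigma_s^-,\sigma_t^+)$.

*Parts (i), (ii) and (v).* Put $\theta(x):=(x-\alpha)/d$ and
$$\varphi_s:=\prod_{j\in s}\theta(X_{u_j}),\qquad\psi_t:=\prod_{j\notin t}\big(1-\theta(X_{v_j})\big),\qquad J_{st}:=\sum_{\mathbf x}P_{st}(\mathbf x,\mathbf e)\,\varphi_s(\mathbf x)\psi_t(\mathbf x).$$
By Equation (2), the matrix $J$ has rank at most $w$.

The expectation of $\varphi_s\psi_s$ under $P_s$ is 1. Under any compatible BN, the expectation of $\varphi_s\psi_t$ is a product of numbers in $[0,1]$. Each $j\in s\setminus t$ contributes
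$$\theta(p_{u_j})\big(1-\theta(p_{v_j})\big)\le\theta(p_{u_j})\big(1-\theta(p_{u_j})\big)\le1/4,$$
and this contribution is 0 if $|T|=2$. Hence, throughout $K$, the expectation of $\varphi_s\psi_t$ lies in $[0,4^{-|s\setminus t|}]$, and it vanishes for $s\ne t$ if $|T|=2$.

In (i) we get $J_{ss}=1$ and $0\le J_{st}\le4^{-|s\setminus t|}$. The trace is at most the sum of the singular values, so the Cauchy–Schwarz inequality gives
$$w\ge\frac{(\operatorname{tr}J)^2}{\sum_{s,t}J_{st}^2}\ge\frac{4^\nu}{2^\nu(1+1/16)^\nu}=(32/17)^\nu .$$

In (ii), $J_{st}=0$ for $s\neq t$, whether or not $P_{st}(\mathbf e)$ is zero, while $J_{ss}=P_{ss}(\mathbf e)>0$. So $J$ has rank $2^\nu$.

In (v), $\varphi_s\psi_t$ is the indicator of an event, so $J$ is entrywise within $\varepsilon$ of the identity. Alon's theorem [13], in the form stated in [9, Theorem 1.4], says that for $2^{-\nu/2}\le\varepsilon\le1/4$ every such $2^\nu\times2^\nu$ matrix has rank $\Omega(\nu/(\varepsilon^2\log(1/\varepsilon)))$.

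*Part (iii).* Put $U_s^\pm(\omega):=\sum_{\mathbf x^\pm}F^\pm_{\sigma_s^\pm}(\mathbf x^\pm,\omega)$. Under $P_{st}(\cdot\mid\mathbf e)$, when defined, $\omega$ has a law $\mu_{st}$ proportional to $U_s^-U_t^+$. Given $\omega$, the law of $\mathbf X^-$ depends only on $s$, and that of $\mathbf X^+$ only on $t$.

Suppose that $s\ne t$, and that $(U_s^-,U_s^+)$ and $(U_t^-,U_t^+)$ have the same zeros. Then $\mu_{st}$ is defined and has the same support as $\mu_{ss}$ and $\mu_{tt}$. Take $j\in s\setminus t$. Under $P_{st}(\cdot\mid\mathbf e)$, the variable $X_{u_j}$ has the same possible values as under $P_s$, and $X_{v_j}$ the same as under $P_t$.

If $\alpha=0$, this gives $\mathrm E[X_{u_j}]>0=\mathrm E[X_{v_j}]$. If $\beta=1$, it gives $\mathrm E[X_{u_j}]=1>\mathrm E[X_{v_j}]$. Both are impossible in $K$. So the $2^\nu$ zero patterns are distinct, and $2^\nu\le2^{2w}$.

*Part (iv).* Every nonzero $U_s^\pm(\omega)$ lies in $[2^{-L},1]$. For the lower bound, a nonzero term of the sum is a product of entries of distinct tables. For the upper bound, drop the indicators and the tables of the variables in the cut, and sum the remaining variables in reverse topological order.

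Put $\gamma:=1+d/10$. Classify each value as zero, or by the interval $(\gamma^{-i-1},\gamma^{-i}]$ containing it. Since $\log\gamma\ge d/10$, there are at most $2+10L/d$ classes.

Suppose that $s\ne t$ have the same classes for all their at most $2w$ values. Then $\mu_{st}\ge\gamma^{-2}\mu_{ss}$ and $\mu_{st}\ge\gamma^{-2}\mu_{tt}$. So $\mu_{st}$ is within $1-\gamma^{-2}\le d/5$ of both in total variation. For $j\in s\setminus t$, under $P_{st}(\cdot\mid\mathbf e)$,
$$\mathrm E[X_{u_j}-X_{v_j}]\ge(\beta-\varepsilon-d/5)-(\alpha+\varepsilon+d/5)=3d/5-2\varepsilon>2\varepsilon,$$
because $\varepsilon\le d/8$ in both cases of the statement. But this expectation is at most 0 on $K$, and so at most $2\varepsilon$ on $K'$. The contradiction shows that $2^\nu\le(2+10L/d)^{2w}$. ∎

**Proof of Lemma 1** Let $f_i$ and $f_i+f_i'$ be the tables of $X_i$ in $P_0$ and in $Q_{\mathbf y}$. For $\xi\in\{-1,1\}^n$, slack gives $P_\xi:=\prod_i(f_i+\xi_i\delta f_i')\in K$. For uniform $\xi$, independence of the signs gives
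$$\mathrm E_\xi[P_\xi]=P_0,\qquad\mathrm E_\xi\Big[P_\xi\prod_i(1+\xi_i/\delta)\Big]=Q_{\mathbf y}.$$
Hence
$$(1-\eta)P_0+\eta Q_{\mathbf y}=\mathrm E_\xi\Big[\Big(1-\eta+\eta\prod_i(1+\xi_i/\delta)\Big)P_\xi\Big].$$
The weights have mean 1 and are at least $1-\eta-\eta(2/\delta)^n\ge0$. This is a convex combination of elements of $K$. ∎

The remaining proofs use two facts about junction trees.

**Lemma 2** *(a) The skeleton has a junction tree of width at most $4rW$, with at most one $Y_g$ in each cluster. (b) In any net with a junction tree, the conjunction of some binary variables, or of their negations, can be computed by new binary nodes and placed in every cluster. The width grows by a factor of at most 16.*

**Proof** (a) To a cluster containing the original family of $X_i$, attach a path of clusters for $l=k,\dots,1$. The $l$-th contains $\Pi_i$, $X_i^l$, $X_i^{l-1}$, $S_i$ and the binary root of the output of $c_l$. Attach each remaining $Y_g$, which has at most four states, as a singleton.

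(b) Duplicate clusters so that the tree is rooted, each cluster has at most two children, and each given variable is assigned to its own cluster containing it. For a cluster $t$, let $A_t$ be the conjunction of its assigned literal, if any, and of the bits $A_{t'}$ of its children. Put $A_t$ in $t$ and in its parent. Each cluster gains at most three bits. Adding the bit of the root everywhere makes four. ∎

**Proof of Theorem 2** In Transformations 2 and 3 the only imprecise nodes are the $Y_g$, so a choice is a state $\mathbf y$.

(i) Apply Transformation 2 with $\varepsilon:=\frac12(\delta/2)^n$. The state $Z=0$ always agrees with the evidence. The state $(j,a)$ does so exactly when the tail of $j$ claims $a$ and its head claims $1-a$. If $\mathbf y$ violates $v$ wires, then
$$P_{\mathbf y}(\mathbf X\mid\mathbf e)=\frac{\varepsilon Q_{\mathbf y}+vP_0}{\varepsilon+v}.$$
For $v=0$ we obtain exactly the compatible BNs. For $v\ge1$ the result is in $K$ by Lemma 1. Thus $K'=K$.

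For the width, add $Z$ to every cluster of Lemma 2(a), and attach $\{Z,Y_g,E_g\}$ to the cluster of $Y_g$. This gives $O(rWN)$. All tables have polynomial size.

(ii) Apply Transformation 3 with the same $\varepsilon$, and with $\kappa$ the least entry of any candidate. We keep $Q_{\mathbf y}$ for the BN formed from the original candidates.

Averaging over $S_i$ restores each candidate, since $\kappa p_0+(c-\kappa p_0)=c$. Hence, before conditioning,
$$P_{\mathbf y}(\mathbf x)=Q_{\mathbf y}(\mathbf x),\qquad P_{\mathbf y}(\mathbf x,A=1)=\kappa^nP_0(\mathbf x).$$
Given $Z=z$ and $A=a$, the likelihood of $\mathbf e$ is a positive constant times $B^{a\Lambda_z(\mathbf y)}$. As $Z$ is independent of $(\mathbf X,A)$, we obtain
$$P_{\mathbf y}(\mathbf X\mid\mathbf e)=\frac{Q_{\mathbf y}+(\Phi-1)\kappa^nP_0}{1+(\Phi-1)\kappa^n},\qquad\Phi:=\frac1{2q}\sum_zB^{\Lambda_z(\mathbf y)}.\tag{3}$$

If $\mathbf y$ is consistent, then $\Phi=1$ and Equation (3) gives exactly $Q_{\mathbf y}$. Otherwise some $\Lambda_z(\mathbf y)$ is at least 1, so $\Phi\ge B/(2q)\ge1/(\varepsilon\kappa^n)$. The weight of $Q_{\mathbf y}$ is then at most $1/(\Phi\kappa^n)\le\varepsilon$, and Lemma 1 applies. Thus $K'=K$.

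Compute $A$ by Lemma 2(b), add $Z$ to all clusters, and attach the clusters $\{Z,A,Y_g,E_g\}$. The width is $O(rWq)$. The entries of the tables of the $E_g$ have $O(2^b\log B)$ bits, and $\log B$ is polynomial in $\ell$.

(iii) Round $\varepsilon$ down to a power of two. Let $P_0$ be a compatible BN, put $\kappa:=\varepsilon/n$, and replace each candidate $c$ by $(1-\kappa)c+\kappa p_0$. Coupling the variables in topological order shows that each compatible BN moves by at most $n\kappa=\varepsilon$.

Now apply Transformation 3. By Equation (3), the consistent choices give exactly the perturbed BNs, and the others give mass functions within $\varepsilon$ of $P_0$. Taking convex hulls, the error is at most $\varepsilon$. Width and time are bounded as in (ii). ∎

**Proof of Theorem 3** Choose the matrices independently and uniformly. A fixed nonzero vector lies in $N+1$ or more kernels with probability at most
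$$\binom m{N+1}2^{-k(N+1)}\le\Big(\frac{e\,m}{(N+1)2^k}\Big)^{N+1}\le(e/6)^{N+1}<2^{-N-1}.$$
By a union bound, suitable matrices exist.

A choice fixes $\mathbf y$, $\mathbf a$ and all the $\mathbf a^g$. The marginal for $\mathbf X$ is $\rho Q_{\mathbf y}+(1-\rho)P_0$, with $\rho:=P(A=1)$.

If $\mathbf y$ is consistent, this marginal is in $K$. It equals $Q_{\mathbf y}$ when all the vectors list the true wire values, so $K\subseteq K'$.

If $\mathbf y$ violates a wire, the vectors of its two ends differ. One of them, say $\mathbf a^g$, then differs from $\mathbf a$. Since $A=1$ requires $M_R(\mathbf a^g-\mathbf a)=0$, we get $\rho\le N/m\le\varepsilon$. Hence the error is at most $\varepsilon$.

It remains to lay out the deterministic nodes. Each product with $M_R$ is computed in a register of $k$ bits. For each position of the vector in turn, add that bit times the corresponding column of $M_R$, one coordinate at a time, creating a new node at each step. The register for $\mathbf a$ starts at zero and ends with the digest. The register for $\mathbf a^g$ starts with the digest, and $C_g$ tests whether it ends at zero.

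Each computation is covered by a path of clusters containing $R$, the current bit of the vector, at most $k+1$ register bits and, for $\mathbf a^g$, also $Y_g$ and $C_g$. In the tree of Lemma 2(a), add $R$ and the digest to every cluster, and add $C_g$ to the cluster of $Y_g$. Attach the path for $\mathbf a^g$ to that cluster, and the path for $\mathbf a$ anywhere, each by the end containing the digest. Finally compute $A$ by Lemma 2(b).

The width is $O(rWm2^k)=O(rWN/\varepsilon^2)$. There are polynomially many nodes, each with a table of size polynomial in $\ell$ and $1/\varepsilon$. ∎
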